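# Approximating stable correlation and distance correlation in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract** The sample stable correlation and the sample distance correlation of $n$ pairs of vectors are defined through all pairwise distances. We show that, for each fixed exponent $0<a<2$, their plug-in versions can be computed within a factor $1\pm\epsilon$, with probability $0.99$, in $O(\epsilon^{-2}n(d\ln^2n+\ln^5n))$ operations of real arithmetic, where $d$ is the total dimension. The guarantee holds for every data set in every dimension, and it has no additive error term. The proof rests on a new random feature for the Gaussian kernel, which uses the stability of the normal law to generate exponentially many frequencies from a few. The same feature gives data-independent sketches of Gaussian, stable and Matérn kernels, with an arbitrarily small additive error, whose cost does not depend on the radius of the data. As an application, we carry out feature screening with grouped predictors and a multivariate response in time nearly linear in the size of the data.

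**Keywords** distance correlation, feature screening, hypercontractivity, random features, stable correlation

**MSC(2020)** 62H20, 68W20, 68W25

## 1 Introduction

Measures of dependence between random vectors are now applied to large samples, and often to many pairs of variables at once. The distance correlation (DC) [28] vanishes only under independence, but it requires moments. Guo et al. [16] removed this requirement by weighting the characteristic functions with a spherical stable density. Their stable correlation (SC) replaces the Euclidean distance by the kernel $\exp(-\|x-y\|^a)$. Computed directly, both measures cost order $n^2$ operations. Guo et al. suggested that the method of Huo and Székely [19] would reduce the cost of the SC to $O(n\ln n)$. That method, however, relies on the ordering of scalar observations and does not apply to vectors.

Many approximations have been studied. Series expansions [15] are fast in a fixed dimension, but their cost grows exponentially with the dimension. Random Fourier features [25] and random projections [18] come with additive error bounds, whereas near independence the squared statistic is itself only of order $1/n$. For two-sample testing, Choi and Kim [11] showed that a fixed number of Fourier features does not give a consistent test. Subquadratic tests with optimal rates are available under tail or spectral conditions [8, 13], and for certain product kernels [12]. The work closest to ours is that of Ahle et al. [1] and Phillips and Tai [23]. They sketch the Taylor expansion of the Gaussian kernel and obtain an almost relative error, at a cost polynomial in the ratio of the radius of the data to the bandwidth. This ratio is large for heavy-tailed data. Moreover, the kernels of the SC with $a<2$ and of the DC contain Gaussian components of arbitrarily small bandwidth, so the difficulty persists for bounded data. Cheng et al. [10] obtained relative error for the $\ell_1$ Laplacian kernel, for distances between single points.

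In this paper, we first construct a random feature for the Gaussian kernel whose integral against any measure has nearly Gaussian moments, up to an additive error $\delta$. Its cost is linear in the dimension, polylogarithmic in $1/\delta$, and free of the radius. It yields data-independent sketches and spectral approximations for a class of radial kernels that includes all stable kernels.

Our main result, Theorem 3.1, removes the additive error when $0<a<2$. The plug-in SC and DC of any data set can be approximated within a factor $1\pm\epsilon$ in nearly linear time. Nothing is assumed about moments, radius, separation of the points, spectral decay or strength of dependence. To our knowledge, no such algorithm was known in general dimension for either measure. We then apply it to the screening procedures of [16, 21].

Section 2 introduces the random feature. Section 3 gives the algorithm for the two correlations, and Section 4 treats feature screening. Section 5 concludes. The proofs are collected in Appendix A.

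We count as one operation each real arithmetic operation, comparison, rounding, evaluation of an elementary function, and draw of a normal or uniform variable. The algorithms also use a table of polylogarithmically many quadrature nodes and weights. This table does not depend on the data and is taken as given.

## 2 A new random feature

For a finite complex measure $\mu$ on $\mathbb R^d$, let $|\mu|$ be its total variation and $\hat\mu(\eta)=\int \mathrm e^{\mathrm i\eta^{\mathrm T}x}\mu(dx)$. Write $F(\mu)=\int F\,d\mu$ for a function $F$, and $\Delta_x$ for the unit mass at $x$. For $t\geqslant0$ and $g\sim N(0,I_d)$, define

$$\|\mu\|_t^2=\iint \mathrm e^{-t\|x-y\|^2}\mu(dx)\bar\mu(dy)=\mathrm E|\hat\mu(\sqrt{2t}\,g)|^2. \tag{2.1}$$

Random Fourier features estimate the right-hand side by sampling $g$. They perform poorly when $\hat\mu$ is concentrated on a rare set. For example, let $d=t=1$ and let $\mu$ be uniform on $\{1,\ldots,n\}$. Then $\|\mu\|_t^2\leqslant2/n$, while $|\hat\mu(\eta)|\geqslant1/2$ for $|\eta|\leqslant1/n$. The relative variance of $|\hat\mu(\sqrt2g)|^2$ is therefore at least of order $n$.

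We use the stability of the normal law to obtain many frequencies cheaply. Fix an integer $q\geqslant2$ and $0<\delta\leqslant1/2$, and set

$$\ell=\lceil\ln(1/\delta)\rceil,\qquad L=2q\ell,\qquad m=3qL.$$

For $1\leqslant l\leqslant L$ and $1\leqslant j,j'\leqslant m$, draw $g_{lj}\sim N(0,I_d)$ and draw $\xi_l(j',j)$ uniformly from the complex unit circle, all independently. Given $x\in\mathbb R^d$ and $t>0$, start from $u_0=(1,0,\ldots,0)\in\mathbb C^m$ and compute

$$u_l(j)=\frac{\exp\{\mathrm i\sqrt{2t/L}\;g_{lj}^{\mathrm T}x\}}{\sqrt m}\sum_{j'=1}^m\xi_l(j',j)u_{l-1}(j'),\qquad F_t(x)=\sum_{j=1}^mu_L(j). \tag{2.2}$$

We call $F_t$ the **layered Fourier feature**. It needs the $Lm=O(q^3\ell^2)$ projections $g_{lj}^{\mathrm T}x$, followed by $O(Lm^2)=O(q^5\ell^3)$ operations for each $t$.

Call $\pi\in\{1,\ldots,m\}^L$ a path, and put $\pi_0=1$. Expanding (2.2) gives

$$F_t(x)=m^{-L/2}\sum_\pi\xi_\pi\mathrm e^{\mathrm i\eta_\pi^{\mathrm T}x},\qquad \xi_\pi=\prod_{l=1}^L\xi_l(\pi_{l-1},\pi_l),\qquad \eta_\pi=\sqrt{2t/L}\sum_{l=1}^Lg_{l\pi_l}. \tag{2.3}$$

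Each of the $m^L$ frequencies $\eta_\pi$ has the law $N(0,2tI_d)$, and two typical frequencies are only weakly correlated. By Gaussian hypercontractivity, they rarely fall together in a set of small probability. This leads to the following theorem.

**Theorem 2.1.** *For every $d$, every $t>0$, every finite complex measure $\mu$ on $\mathbb R^d$ and every integer $1\leqslant r\leqslant q$,*

$$\mathrm E|F_t(\mu)|^2=\|\mu\|_t^2,\qquad \mathrm E|F_t(\mu)|^{2r}\leqslant r!\,\mathrm e^r(\|\mu\|_t^2+\delta|\mu|^2)^r.$$

The construction has several precedents. Compressing a tensor product one factor at a time is the basis of [1]. Sums of vectors taken from short random lists replace many independent vectors in [6]. Alternating phase shifts and linear maps are known to produce all sums of frequencies [26]. The new point is the moment bound, which involves neither $d$ nor the support of $\mu$.

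We next pass to mixtures of Gaussian kernels, through a discretization of a familiar kind (see, for example, [7]). Let $\nu$ be a measure on $(0,\infty)$ that is finite on each block $B_k=[2^k,2^{k+1})$, $k\in\mathbb Z$. Let $t_{kj}$ and $\theta_{kj}>0$ be the nodes and weights of the $\ell$-point Gauss quadrature rule for $\nu$ restricted to $B_k$. If this restriction has fewer than $\ell$ support points, it serves as its own rule. With independent standard complex normal variables $\zeta_{kj}$, define

$$\Psi_k(x)=\sum_j\zeta_{kj}\sqrt{\theta_{kj}}\,F_{t_{kj}}(x). \tag{2.4}$$

All the $F_t$ here use the same $g_{lj}$ and $\xi_l$, so the projections of $x$ are computed only once.

In the rest of this section we consider kernels that satisfy the following condition:

(K) $K(x,y)=\int\mathrm e^{-t\|x-y\|^2}\nu(dt)$, where $\nu$ is a probability measure and $\int(t^b+t^{-b})\nu(dt)<\infty$ for some $b>0$.

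Condition (K) holds for the stable kernels with $0<a\leqslant2$, the Matérn kernels and the inverse multiquadrics. Write $\|\mu\|_K^2=\int\|\mu\|_t^2\nu(dt)$. By Markov's inequality, there is $h=O(\ell)$ such that the blocks with $|k|\leqslant h$ carry $\nu$-mass at least $1-\delta$. Set $\Psi=\sum_{|k|\leqslant h}\Psi_k$. One evaluation of $\Psi$, at any point of $\mathbb R^d$, takes

$$O(dq^3\ell^2+q^5\ell^5) \tag{2.5}$$

operations. The constant depends only on $\nu$, and a bandwidth can be absorbed by rescaling $x$. Let $\Psi^{(1)},\ldots,\Psi^{(M)}$ be independent copies of $\Psi$.

**Theorem 2.2.** *Assume* (K), *and let $q=2$ and $0<\epsilon\leqslant1$. For every finite complex measure $\mu$, with probability at least $1-120/(M\epsilon^2)$,*

$$\bigg|\frac1M\sum_{j=1}^M|\Psi^{(j)}(\mu)|^2-\|\mu\|_K^2\bigg|\leqslant\epsilon\|\mu\|_K^2+4\delta|\mu|^2.$$

When $\mu$ is the difference of two distributions, $\|\mu\|_K$ is their maximum mean discrepancy. Thus $O(\epsilon^{-2})$ feature means, computed in one pass, preserve it with an almost relative error. This is the type of guarantee obtained in [23], now without the bounded domain and beyond the Gaussian kernel.

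The features also approximate a whole Gram matrix. For points $x_1,\ldots,x_n$, let

$$\mathbf K=(K(x_i,x_{i'}))_{i,i'},\qquad \tilde{\mathbf K}=\bigg(\frac1M\sum_{j=1}^M\Psi^{(j)}(x_i)\overline{\Psi^{(j)}(x_{i'})}\bigg)_{i,i'}.$$

**Theorem 2.3.** *Assume* (K). *Let $0<\epsilon,\gamma\leqslant1/2$, $0<\lambda\leqslant n$ and $1\leqslant s\leqslant n$, and take*

$$q=\lceil20\ln(n/(\epsilon\gamma))\rceil,\qquad\delta=\epsilon\lambda/(16n^2),\qquad M=\lceil400\epsilon^{-2}q^3s\rceil.$$

*For any $n$ points with $\operatorname{tr}\{\mathbf K(\mathbf K+\lambda I)^{-1}\}\leqslant s$, with probability at least $1-\gamma$,*

$$(1-\epsilon)(\mathbf K+\lambda I)\preceq\tilde{\mathbf K}+\lambda I\preceq(1+\epsilon)(\mathbf K+\lambda I).$$

Ordinary Fourier features can need order $n/\lambda$ frequencies for this conclusion [3]. The sketch of [1] has size nearly linear in $s$, but polynomial in the radius. Radius-free bounds are known for landmarks chosen from the data [22], whereas $\Psi$ is drawn before the data are seen.

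## 3 Computing the stable correlation and the distance correlation

Fix $0<a<2$. From now on, constants may depend on $a$. Let $K(x,y)=\mathrm e^{-\|x-y\|^a}$ in the *stable case* and $K(x,y)=-\|x-y\|^a$ in the *distance case*. For data $(v_i,w_i)\in\mathbb R^{d_V}\times\mathbb R^{d_W}$, $i=1,\ldots,n$, let $\mathbf K_V=(K(v_i,v_j))$, $\mathbf K_W=(K(w_i,w_j))$ and $H=I-n^{-1}\mathbf 1\mathbf 1^{\mathrm T}$. Define

$$Q_n(V,W)=\frac{\operatorname{tr}(H\mathbf K_VH\mathbf K_W)}{n^2},\qquad R_n(V,W)=\frac{Q_n(V,W)}{\sqrt{Q_n(V,V)Q_n(W,W)}},$$

with $0/0=0$. In the stable case, these are $Scov^2$ and $SC^2$ of [16] evaluated at the empirical distribution. In the distance case, they are the squared sample distance covariance and correlation of [28], where the usual choice is $a=1$.

**Theorem 3.1.** *Let $0<a<2$, $n\geqslant2$ and $0<\epsilon,\gamma\leqslant1/2$. In both cases there is a randomized algorithm that, for every data set, returns $\tilde Q$ with*

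$$\Pr(|\tilde Q-Q_n(V,W)|\leqslant\epsilon Q_n(V,W))\geqslant1-\gamma,$$

*using*

$$O\big(\epsilon^{-2}\ln(1/\gamma)\;n\{(d_V+d_W)\ln^2n+\ln^5n\}\big)$$

*operations. The implied constant depends only on $a$. The same holds for $R_n(V,W)$.*

Theorem 2.2 does not suffice for this. The distances in a data set may range over arbitrarily many scales, and $Q_n$ may be smaller than any prescribed additive error. We therefore join the observations by a path and assign only $O(\ln n)$ blocks $B_k$ to each edge. Using a crude spanning tree to remove the dependence on the range of scales is a standard device in computational geometry [17].

We first specify $\nu$. With $c_a=(a/2)/\Gamma(1-a/2)$, we have

$$\|x\|^a=c_a\int_0^\infty(1-\mathrm e^{-t\|x\|^2})t^{-1-a/2}dt,\qquad \mathrm e^{-\|x\|^a}=\int_0^\infty\mathrm e^{-t\|x\|^2}f(t)dt.$$

Here $f$ is the positive stable density of index $a/2$. It is bounded, and $f(t)=c_at^{-1-a/2}(1+O(t^{-a/2}))$ as $t\to\infty$ (see [14, Sections XIII.6 and XVII.6]). In the distance case, let $\nu$ have density $c_at^{-1-a/2}$. In the stable case, let $\nu$ have density $f$ on the blocks with $2^k<n^{4/a}$ and density $c_at^{-1-a/2}$ on the others. In both cases, if $\mu=\sum_ic_i\Delta_{x_i}$ with $\sum_ic_i=0$ and $\mathbf K=(K(x_i,x_j))$, then

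$$\int\|\mu\|_t^2\,\nu(dt)=(1+O(n^{-2}))\,c^*\mathbf Kc. \tag{3.1}$$

Set

$$\beta=\min(a/2,1-a/2),\qquad h=\lceil21\beta^{-1}\log_2n\rceil,\qquad\delta=2^{-h}n^{-19},\qquad q=2.$$

Given $x_1,\ldots,x_n\in\mathbb R^d$, we form a **score vector** $z\in\mathbb C^n$ as follows:

- Draw $g_0\sim N(0,I_d)$ and relabel the points so that $g_0^{\mathrm T}x_1\leqslant\cdots\leqslant g_0^{\mathrm T}x_n$.
- For $i<n$, let $\rho_i=\|x_{i+1}-x_i\|$ in the distance case and $\rho_i=\min(1,\|x_{i+1}-x_i\|)$ in the stable case. Let $J_i=\{k:|k-\lfloor\log_2\rho_i^{-2}\rfloor|\leqslant h\}$, with $J_i=\emptyset$ if $\rho_i=0$.
- Draw the functions (2.4) for $k\in\bigcup_iJ_i$, and put
$$z_1=0,\qquad z_{i+1}=z_i+\sum_{k\in J_i}\{\Psi_k(x_{i+1})-\Psi_k(x_i)\}.$$
Then restore the original labels.

The quadrature rules for the power density are rescalings of a single rule. Since $k\geqslant-h$ in the stable case, only $O(\ln n)$ rules have to be tabulated.

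**Proposition 3.2.** *There is $n_0=n_0(a)$ such that the following holds for all $n\geqslant n_0$ and all $x_1,\ldots,x_n\in\mathbb R^d$. The score vector takes $O(n(d\ln^2n+\ln^5n))$ operations. For $g_0$ in a set of probability at least $1-1/n$, every $c\in\mathbb C^n$ with $\sum_ic_i=0$ satisfies*

$$\big|\mathrm E[|c^{\mathrm T}z|^2\mid g_0]-c^*\mathbf Kc\big|\leqslant n^{-1}c^*\mathbf Kc,\qquad\mathrm E[|c^{\mathrm T}z|^4\mid g_0]\leqslant200(c^*\mathbf Kc)^2.$$

The algorithm of Theorem 3.1 draws independent score vectors $z$ for the $v_i$ and $y$ for the $w_i$, and computes the squared sample covariance $|z^{\mathrm T}Hy/n|^2$. It averages $O(\epsilon^{-2})$ such values and returns the median of $O(\ln(1/\gamma))$ averages. This last stage follows [2, 20].

The algorithm can be viewed as a fast form of the Brownian covariance of [27], in which the score vector stands in for the Gaussian field. Taking $c$ to be the contrast between two samples, Proposition 3.2 and Chebyshev's inequality also give relative approximations of the energy distance and of the stable-kernel maximum mean discrepancy.

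## 4 Fast feature screening procedure

Let $Y\in\mathbb R^{d_0}$ be the response and $X_k\in\mathbb R^{d_k}$, $k=1,\ldots,p$, be possibly grouped predictors. Put $D=\sum_{k=0}^pd_k$ and $\hat\omega_k=R_n(X_k,Y)$. We approximate the $2p+1$ values of $Q_n$ that enter the $\hat\omega_k$, each with accuracy $\epsilon/3$ and failure probability $\gamma/(2p+1)$. The score vectors of the response are shared by all $k$. Let $\tilde\omega_k$ be the resulting ratios.

**Theorem 4.1.** *Let $0<a<2$, $n\geqslant2$ and $0<\epsilon,\gamma\leqslant1/2$. In both cases and for every data set, the $\tilde\omega_k$ take $O(\epsilon^{-2}\ln(p/\gamma)\,n(D\ln^2n+p\ln^5n))$ operations in total, and*

$$\Pr(|\tilde\omega_k-\hat\omega_k|\leqslant\epsilon\hat\omega_k\ \text{for all }k)\geqslant1-\gamma.$$

Because the error is relative, a fixed $\epsilon$ is enough even when the signals tend to zero. To make this precise, consider the stable case with independent and identically distributed observations. Let $\omega_k=SC^2(X_k,Y)$, let $\mathcal A$ be the index set of the active predictors, and write $Svar(V)=Scov(V,V)$. We impose two conditions:

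(C1) $\min_{k\in\mathcal A}\omega_k\geqslant2cn^{-\kappa}$ for some $0<c\leqslant1$ and $0\leqslant\kappa<1$.

(C2) $Svar(Y)\geqslant v_0$ and $\min_kSvar(X_k)\geqslant v_0$ for some $v_0>0$.

Take $\epsilon=1/10$ and select $\tilde{\mathcal A}=\{k:\tilde\omega_k\geqslant cn^{-\kappa}\}$.

**Theorem 4.2.** *Under* (C1) *and* (C2), *there is $C=C(c,v_0)>0$ such that*

$$\Pr\bigg(\mathcal A\subseteq\tilde{\mathcal A},\ |\tilde{\mathcal A}|\leqslant2c^{-1}n^\kappa\sum_{k=1}^p\omega_k\bigg)\geqslant1-\gamma-18p\exp\{-Cn^{1-\kappa}\}.$$

The statistical part of this theorem is a routine concentration argument. It shows that the sure screening property and the size bound of [16] survive the approximation, still without moment conditions.

## 5 Conclusion

We have shown that, for $0<a<2$, the plug-in stable correlation and distance correlation of any data set can be approximated with relative error in nearly linear time. The main tool is a layered Fourier feature whose cost is free of the radius of the data.

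The results have three limitations. At $a=2$, our guarantees for the Gaussian kernel retain an additive term. The relative guarantee does not cover the bias-corrected statistics, which can be negative, although the estimator of $Scov^2$ in [16] differs from $Q_n$ by only $O(1/n)$. Finally, the constants and the powers of $\ln n$ are large, and we make no claim about running times at practical sample sizes. For conditional quadratic lower bounds on Gaussian kernel computations at very high precision, see [4].

## References

1. Ahle T D, Kapralov M, Knudsen J B T, et al. Oblivious sketching of high-degree polynomial kernels. In: Proceedings of SODA, 2020, 141–160
2. Alon N, Matias Y, Szegedy M. The space complexity of approximating the frequency moments. J Comput System Sci, 1999, 58: 137–147
3. Avron H, Kapralov M, Musco C, et al. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. In: Proceedings of ICML, 2017
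4. Backurs A, Indyk P, Schmidt L. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. In: Advances in Neural Information Processing Systems, 2017
5. Ball K. Eigenvalues of Euclidean distance matrices. J Approx Theory, 1992, 68: 74–82
6. Becker A, Ducas L, Gama N, et al. New directions in nearest neighbor searching with applications to lattice sieving. In: Proceedings of SODA, 2016, 10–24
7. Beylkin G, Monzón L. Approximation by exponential sums revisited. Appl Comput Harmon Anal, 2010, 28: 131–149
8. Chatalic A, Letizia M, Schreuder N, et al. A scalable Nyström-based kernel two-sample test with permutations. arXiv:2502.13570, 2025
9. Chen W-K, Dafnis N, Paouris G. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. Adv Math, 2015, 280: 643–689
10. Cheng K, Jiang S H-C, Wei L, et al. On the relative error of random Fourier features for preserving kernel distance. In: Proceedings of ICLR, 2023
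11. Choi I, Kim I. Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976, 2024
12. Choi I, Pandey S, Sarkar P. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470, 2026
13. Domingo-Enrich C, Dwivedi R, Mackey L. Compress then test: Powerful kernel testing in near-linear time. In: Proceedings of AISTATS, 2023
14. Feller W. An Introduction to Probability Theory and Its Applications, vol. II, 2nd ed. New York: Wiley, 1971
15. Greengard L, Strain J. The fast Gauss transform. SIAM J Sci Statist Comput, 1991, 12: 79–94
16. Guo X, Li R Z, Liu W J, et al. Stable correlation and robust feature screening. Sci China Math, 2022, 65: 153–168
17. Har-Peled S, Mendel M. Fast construction of nets in low-dimensional metrics and their applications. SIAM J Comput, 2006, 35: 1148–1184
18. Huang C, Huo X M. A statistically and numerically efficient independence test based on random projections and distance covariance. Front Appl Math Stat, 2022, 7: 779841
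19. Huo X M, Székely G J. Fast computing for distance covariance. Technometrics, 2016, 58: 435–447
20. Indyk P, McGregor A. Declaring independence via the sketching of sketches. In: Proceedings of SODA, 2008, 737–745
21. Li R Z, Zhong W, Zhu L P. Feature screening via distance correlation learning. J Amer Statist Assoc, 2012, 107: 1129–1139
22. Musco C, Musco C. Recursive sampling for the Nyström method. In: Advances in Neural Information Processing Systems, 2017
23. Phillips J M, Tai W M. The GaussianSketch for almost relative error kernel distance. In: Proceedings of APPROX/RANDOM, 2020; arXiv:1811.04136
24. Pinelis I. Optimum bounds for the distributions of martingales in Banach spaces. Ann Probab, 1994, 22: 1679–1706
25. Rahimi A, Recht B. Random features for large-scale kernel machines. In: Advances in Neural Information Processing Systems, 2007
26. Schuld M, Sweke R, Meyer J J. Effect of data encoding on the expressive power of variational quantum-machine-learning models. Phys Rev A, 2021, 103: 032430
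27. Székely G J, Rizzo M L. Brownian distance covariance. Ann Appl Stat, 2009, 3: 1236–1265
28. Székely G J, Rizzo M L, Bakirov N K. Measuring and testing dependence by correlation of distances. Ann Statist, 2007, 35: 2769–2794
29. Tropp J A. User-friendly tail bounds for sums of random matrices. Found Comput Math, 2012, 12: 389–434
30. Vybíral J. A variant of Schur's product theorem and its applications. Adv Math, 2020, 368: 107140

## Appendix A

**Lemma A.1.** *Let $\eta_1,\ldots,\eta_r$ be centered and jointly normal in $\mathbb R^d$, with $\operatorname{Cov}(\eta_i,\eta_j)=2t\varrho_{ij}I_d$ and $\varrho_{ii}=1$. If $(\varrho_{ij})\preceq\operatorname{diag}(p_1,\ldots,p_r)$, then every measurable $\phi\geqslant0$ satisfies*

$$\mathrm E\prod_{i=1}^r\phi(\eta_i)\leqslant\prod_{i=1}^r\{\mathrm E\phi(\eta_i)^{p_i}\}^{1/p_i}.$$

This is a special case of [9, Theorem 1]. For $r=2$, which is all that Theorem 3.1 needs, it is Nelson's hypercontractive inequality.

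*Proof of Theorem 2.1.* We may assume $\mu\neq0$. A path $\pi$ visits the vertices $(l,\pi_l)$ and uses the edges $(l,\pi_{l-1},\pi_l)$, $1\leqslant l\leqslant L$. For an ordered $r$-tuple of paths $\Pi=(\pi^1,\ldots,\pi^r)$, put

$$\xi_\Pi=\prod_i\xi_{\pi^i},\qquad A_\Pi=\prod_i\hat\mu(\eta_{\pi^i}),\qquad N_{lj}=\#\{i:\pi_l^i=j\}.$$

Write $\Pi\sim\Pi'$ if the two tuples use every edge equally often. Then $\mathrm E\xi_\Pi\bar\xi_{\Pi'}$ equals 1 if $\Pi\sim\Pi'$ and 0 otherwise. By (2.3),

$$\mathrm E|F_t(\mu)|^{2r}=m^{-Lr}\sum_{\Pi\sim\Pi'}\mathrm EA_\Pi\bar A_{\Pi'}.$$

For $r=1$, this equals $\|\mu\|_t^2$ by (2.1).

Given $\Pi$, an equivalent tuple can be built layer by layer. There are at most $r!$ ways to assign the first edges to the $r$ paths. Exactly $N_{lj}$ paths arrive at the vertex $(l,j)$, and there are at most $N_{lj}!$ ways to assign the outgoing edges to them. Since $|A_\Pi\bar A_{\Pi'}|\leqslant(|A_\Pi|^2+|A_{\Pi'}|^2)/2$, it follows that

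$$\mathrm E|F_t(\mu)|^{2r}\leqslant r!\,m^{-Lr}\sum_\Pi\bigg(\prod_{l,j}N_{lj}!\bigg)\mathrm E|A_\Pi|^2. \tag{A.1}$$

Let $S=\|\mu\|_t^2+\delta|\mu|^2$ and $\phi=|\hat\mu|^2/S$. Then $0\leqslant\phi\leqslant1/\delta$ and $\mathrm E\phi(\eta_\pi)\leqslant1$. Hence $\{\mathrm E\phi(\eta_\pi)^{u}\}^{1/u}\leqslant\delta^{-(u-1)}$ for every $u\geqslant1$.

The frequencies of $\Pi$ have correlations $\varrho_{ii'}=L^{-1}\#\{l:\pi_l^i=\pi_l^{i'}\}$. Take $p_i=\sum_{i'}\varrho_{ii'}$. The matrix $\operatorname{diag}(p_i)-(\varrho_{ii'})$ is a weighted graph Laplacian, so it is positive semidefinite. Also,

$$\sum_i(p_i-1)=\frac1L\sum_{l,j}N_{lj}(N_{lj}-1).$$

Lemma A.1 and $\delta^{-1/L}\leqslant\mathrm e^{1/(2q)}$ now give

$$\mathrm E|A_\Pi|^2\leqslant S^r\prod_{l,j}\exp\{N_{lj}(N_{lj}-1)/(2q)\}.$$

For a uniformly random $\Pi$, the layers are independent. Thus (A.1) is at most $r!\,S^r(\mathrm EG)^L$, where

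$$G=\prod_{j=1}^mN_j!\exp\{N_j(N_j-1)/(2q)\}$$

and $N_1,\ldots,N_m$ are the counts of $r$ balls thrown independently and uniformly into $m$ urns.

Throw the balls one at a time. A ball that enters an urn holding $N<q$ balls multiplies $G$ by $(N+1)\mathrm e^{N/q}\leqslant1+6N$. When $i$ balls are already present, the conditional mean of this factor is at most $1+6i/m$. Therefore $\mathrm EG\leqslant\exp(3r^2/m)$. As $m=3qL$, we obtain $(\mathrm EG)^L\leqslant\exp(r^2/q)\leqslant\mathrm e^r$. $\square$

**Lemma A.2.** *Let $\mu_k$ be finite complex measures, of which finitely many are nonzero. Put*

$$Z=\sum_k\Psi_k(\mu_k),\qquad\mathcal E_1=\sum_k\int_{B_k}\|\mu_k\|_t^2\nu(dt),\qquad\mathcal R=\delta\sum_k\nu(B_k)|\mu_k|^2.$$

*Then $|\mathrm E|Z|^2-\mathcal E_1|\leqslant\mathcal R$, and $(\mathrm E|Z|^{2r})^{1/r}\leqslant\mathrm er^2(\mathcal E_1+2\mathcal R)$ for every integer $1\leqslant r\leqslant q$. In particular, $\mathrm E|Z|^4\leqslant120(\mathcal E_1+2\mathcal R)^2$.*

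*Proof.* Let $t_0$ be the midpoint of $B_k$, so that $|t-t_0|\leqslant t_0/3$ on the closure of $B_k$. For $u\geqslant0$, the Taylor polynomial of $t\mapsto\mathrm e^{-tu}$ of degree $2\ell-1$ at $t_0$ has error at most

$$\sum_{i\geqslant2\ell}3^{-i}\mathrm e^{-t_0u}\frac{(t_0u)^i}{i!}\leqslant9^{-\ell}$$

there. The Gauss rule is exact for this polynomial, and its weights are positive with sum $\nu(B_k)$. Its error for $\mathrm e^{-tu}$ is thus at most $2\cdot9^{-\ell}\nu(B_k)\leqslant\delta\nu(B_k)$, uniformly in $u$. By (2.1),

$$\bigg|\sum_{k,j}\theta_{kj}\|\mu_k\|_{t_{kj}}^2-\mathcal E_1\bigg|\leqslant\mathcal R. \tag{A.2}$$

Given the functions $F_t$, the variable $Z$ is complex normal with variance $S=\sum_{k,j}\theta_{kj}|F_{t_{kj}}(\mu_k)|^2$. Hence $\mathrm E|Z|^{2r}=r!\,\mathrm ES^r$. The first claim follows from Theorem 2.1 and (A.2). Minkowski's inequality, Theorem 2.1 and $(r!)^{1/r}\leqslant r$ give

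$$(\mathrm ES^r)^{1/r}\leqslant\mathrm er\sum_{k,j}\theta_{kj}(\|\mu_k\|_{t_{kj}}^2+\delta|\mu_k|^2)\leqslant\mathrm er(\mathcal E_1+2\mathcal R).$$

This proves the second claim. The last one holds because $16\mathrm e^2<120$. $\square$

*Proof of Theorem 2.2.* Apply Lemma A.2 with $\mu_k=\mu$ for $|k|\leqslant h$ and $\mu_k=0$ otherwise. Then $\mathcal R\leqslant\delta|\mu|^2$ and $0\leqslant\|\mu\|_K^2-\mathcal E_1\leqslant\delta|\mu|^2$. For any $q$ and any $r\leqslant q$, we get

$$\big|\mathrm E|\Psi(\mu)|^2-\|\mu\|_K^2\big|\leqslant2\delta|\mu|^2,\qquad(\mathrm E|\Psi(\mu)|^{2r})^{1/r}\leqslant\mathrm er^2(\|\mu\|_K^2+2\delta|\mu|^2). \tag{A.3}$$

By Chebyshev's inequality, the average of $M$ copies of $|\Psi(\mu)|^2$ is within $\epsilon(\|\mu\|_K^2+2\delta|\mu|^2)$ of its mean with probability at least $1-120/(M\epsilon^2)$. Adding the bias in (A.3) completes the proof. $\square$

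*Proof of Theorem 2.3.* Let $\mathbf K_\lambda=\mathbf K+\lambda I$, $\mathbf B=\mathbf K\mathbf K_\lambda^{-1}$ and $v=\mathbf K_\lambda^{-1/2}(\Psi(x_1),\ldots,\Psi(x_n))^{\mathrm T}$. It suffices to show that the average of $M$ independent copies of $vv^*$ is within $\epsilon$ of $\mathbf B$ in operator norm.

For a unit vector $u\in\mathbb C^n$, put $c=\mathbf K_\lambda^{-1/2}u$ and $\mu=\sum_i\bar c_i\Delta_{x_i}$. Then

$$u^*v=\Psi(\mu),\qquad\|\mu\|_K^2=u^*\mathbf Bu,\qquad2\delta|\mu|^2\leqslant2\delta n/\lambda=\epsilon/(8n).$$

By (A.3), $\|\mathrm Evv^*-\mathbf B\|\leqslant\epsilon/8$. Applying (A.3) to the coordinate vectors and using Minkowski's inequality, we also get

$$(\mathrm E\|v\|^{2r})^{1/r}\leqslant\mathrm er^2(s+1)\leqslant6r^2s,\qquad r\leqslant q.$$

Let $U=6\mathrm eq^2s$ and $v'=v\,I(\|v\|^2\leqslant U)$. Markov's inequality gives $\Pr(v'\neq v)\leqslant\mathrm e^{-q}$. The Cauchy–Schwarz inequality gives $\|\mathrm Evv^*-\mathrm Ev'v'^*\|\leqslant24s\mathrm e^{-q/2}\leqslant\epsilon/8$.

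We use the matrix Bernstein inequality [29, Theorem 1.4]. If $\mathbf X$ is a centered Hermitian $n\times n$ matrix with $\|\mathbf X\|\leqslant U$ and $\|\mathrm E\mathbf X^2\|\leqslant\sigma^2$, then the average of $M$ independent copies has norm above $x$ with probability at most $2n\exp\{-Mx^2/(2\sigma^2+2Ux/3)\}$. Take $\mathbf X=v'v'^*-\mathrm Ev'v'^*$, $\sigma^2=2U$ and $x=\epsilon/2$. The bound is then at most $2n\exp\{-M\epsilon^2/(20U)\}\leqslant2n\mathrm e^{-q}$.

The total failure probability is at most $(M+2n)\mathrm e^{-q}\leqslant403\,n\epsilon^{-2}q^3\mathrm e^{-q}$. This is at most $\gamma$, because $q^3\mathrm e^{-q/2}\leqslant11$ and $\mathrm e^{-q/2}\leqslant4^{-8}(\epsilon\gamma/n)^2$. $\square$

Until the end of the proof of Theorem 4.1, $C$ denotes a positive constant that depends only on $a$ and may change between appearances. The next lemma limits the cancellation in $c^*\mathbf Kc$. It is in the spirit of Ball's eigenvalue bound [5], but it allows points on the same side of a partition to be arbitrarily close.

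**Lemma A.3.** *Let $0<a<2$, $r>0$, $\mu=\sum_{i=1}^nc_i\Delta_{x_i}$ and $\mathcal I\subseteq\{1,\ldots,n\}$. Suppose that $\|x_i-x_j\|\geqslant n^2r$ whenever $i\in\mathcal I$ and $j\notin\mathcal I$. Then, with $T=1/(2r^2)$,*

$$r^a\bigg|\sum_{i\in\mathcal I}c_i\bigg|^2\leqslant Cn^3\mathcal J,\qquad\text{where }\mathcal J=\int_T^\infty\|\mu\|_t^2\,t^{-1-a/2}dt.$$

*Proof.* We first show that

$$\|\mu\|_t^2\leqslant n\|\mu\|_{t'}^2\quad\text{for }0\leqslant t\leqslant t'. \tag{A.4}$$

The argument is that of Vybíral [30]. Let $\mathbf G_t=(\mathrm e^{-t\|x_i-x_j\|^2})$, and write $\mathbf G_{(t'-t)/2}=(y_i^{\mathrm T}y_j)$ with unit vectors $y_i\in\mathbb R^n$. For $b\in\mathbb C^n$, comparing the Frobenius norm with the trace gives

$$b^*\mathbf G_{t'-t}b=\bigg\|\sum_ib_iy_iy_i^{\mathrm T}\bigg\|_F^2\geqslant\frac1n\bigg|\sum_ib_i\bigg|^2.$$

Thus $\mathbf G_{t'-t}\succeq n^{-1}\mathbf 1\mathbf 1^{\mathrm T}$. By the Schur product theorem, $\mathbf G_{t'}=\mathbf G_t\circ\mathbf G_{t'-t}\succeq n^{-1}\mathbf G_t$, which is (A.4).

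We may assume $\mathcal I\neq\emptyset$. Let $g\sim N(0,I_d)$. Each of the at most $n^2/4$ pairs $i\in\mathcal I$, $j\notin\mathcal I$ has $|g^{\mathrm T}(x_i-x_j)|<r$ with probability at most $n^{-2}$. With probability at least $3/4$, no pair does. On this event, the function

$$\varphi(y)=\max_{i\in\mathcal I}(1-|y-g^{\mathrm T}x_i|/r)_+,\qquad y\in\mathbb R,$$

equals 1 at $g^{\mathrm T}x_i$ for $i\in\mathcal I$ and 0 at $g^{\mathrm T}x_j$ for $j\notin\mathcal I$. It is piecewise linear, its integral is at most $nr$, and its derivative has total variation at most $4n/r$. Hence $\check\varphi(u)=\int\varphi(y)\mathrm e^{-\mathrm iuy}dy$ satisfies $|\check\varphi(u)|\leqslant nr\min\{1,4(ru)^{-2}\}$. Since $a<2$,

$$\int|\check\varphi(u)|^2(1+r|u|)^{1+a}du\leqslant Cn^2r.$$

Fourier inversion gives $\sum_{i\in\mathcal I}c_i=(2\pi)^{-1}\int\check\varphi(u)\hat\mu(ug)du$. Apply the Cauchy–Schwarz inequality and take the expectation over $g$ on the above event. By (2.1),

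$$\bigg|\sum_{i\in\mathcal I}c_i\bigg|^2\leqslant Cn^2\int\|\mu\|_{u^2/2}^2\,\frac{r\,du}{(1+r|u|)^{1+a}}.$$

The range $|u|>1/r$ contributes at most $Cr^{-a}\mathcal J$ to the integral, by the substitution $t=u^2/2$. By (A.4), the remaining range contributes at most

$$2\sup_{t\leqslant T}\|\mu\|_t^2\leqslant2n\inf_{t'\geqslant T}\|\mu\|_{t'}^2\leqslant Cnr^{-a}\mathcal J.\qquad\square$$

*Proof of Proposition 3.2.* Here $h$, $\ell$, $L$ and $m$ are all $O(\ln n)$. The projections take $O(nd\ln^2n)$ operations. Each increment $z_{i+1}-z_i$ needs $O(h\ell)$ evaluations of (2.2), which take $O(\ln^5n)$ operations in all. Sorting the points and the $O(nh)$ block indices costs less. This proves the bound on the cost.

For large $n$, a union bound shows that, with probability at least $1-1/n$,

$$n^{-3}\|x_j-x_{j'}\|\leqslant|g_0^{\mathrm T}(x_j-x_{j'})|\leqslant n\|x_j-x_{j'}\|\quad\text{for all }j,j'.$$

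Fix such a $g_0$ and use the sorted labels. For $j\leqslant i<j'$,

$$\|x_{j'}-x_j\|\geqslant n^{-1}g_0^{\mathrm T}(x_{i+1}-x_i)\geqslant n^{-4}\rho_i.$$

Given $c$ with $\sum_ic_i=0$, put

$$\mu=\sum_ic_i\Delta_{x_i},\qquad\mathcal E=\int\|\mu\|_t^2\nu(dt),\qquad b_i=\sum_{j>i}c_j,\qquad\sigma_i=\Delta_{x_{i+1}}-\Delta_{x_i}.$$

We omit the indices with $\rho_i=0$, for which $\sigma_i=0$. Summation by parts gives

$$\mu=\sum_ib_i\sigma_i,\qquad c^{\mathrm T}z=\sum_ib_i(z_{i+1}-z_i)=\sum_k\Psi_k(\mu_k),\qquad\text{where }\mu_k=\sum_{i:\,k\in J_i}b_i\sigma_i.$$

Apply Lemma A.3 with $\mathcal I=\{j:j>i\}$ and $r=n^{-6}\rho_i$. The density of $\nu$ is at least $c_at^{-1-a/2}/2$ on $[T,\infty)$. In the stable case this holds for large $n$ because $T\geqslant n^{12}/2$. Therefore

$$|b_i|^2\rho_i^a\leqslant Cn^{15}\mathcal E\quad\text{for every }i. \tag{A.5}$$

We now bound the quantities $\mathcal E_1$ and $\mathcal R$ of Lemma A.2. The density of $\nu$ is at most $Ct^{-1-a/2}$ everywhere, and $\|\sigma_i\|_t^2\leqslant2\min(1,t\|x_{i+1}-x_i\|^2)$. If $t\in B_k$ with $k\notin J_i$, then either $t\geqslant2^h\rho_i^{-2}$ or $t\leqslant2^{-h}\rho_i^{-2}$.

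The first range contributes at most $C2^{-ha/2}\rho_i^a$ to $\int\|\sigma_i\|_t^2\nu(dt)$. If $\rho_i=\|x_{i+1}-x_i\|$, the second contributes at most $C2^{-h(1-a/2)}\rho_i^a$. Otherwise we are in the stable case with $\rho_i=1$, and the second range contributes at most $C2^{-h}$ because $f$ is bounded. As $2^{h\beta}\geqslant n^{21}$,

$$\sum_{k\notin J_i}\int_{B_k}\|\sigma_i\|_t^2\nu(dt)\leqslant Cn^{-21}\rho_i^a.$$

Since $\mu-\mu_k=\sum_{i:\,k\notin J_i}b_i\sigma_i$, the triangle inequality and (A.5) yield

$$|\mathcal E_1^{1/2}-\mathcal E^{1/2}|\leqslant\sum_i|b_i|(Cn^{-21}\rho_i^a)^{1/2}\leqslant Cn^{-2}\mathcal E^{1/2}.$$

Next, $|\mu_k|^2\leqslant4n\sum_{i:\,k\in J_i}|b_i|^2$ and $\sum_{k\in J_i}\nu(B_k)\leqslant C2^h\rho_i^a$. Using (A.5) again,

$$\mathcal R\leqslant C\delta2^hn\sum_i|b_i|^2\rho_i^a\leqslant Cn^{-2}\mathcal E.$$

Lemma A.2 and (3.1) now give both moment bounds for $n\geqslant n_0(a)$. $\square$

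*Proof of Theorem 3.1.* Write $Q=Q_n(V,W)$. If $n<\max(n_0,36)$ or $\epsilon<n^{-1/2}$, we compute $Q$ exactly. This takes $O(n^2(d_V+d_W))$ operations, which is within the stated bound.

Otherwise, draw the two sorting directions. With probability at least $1-2/n$, both satisfy Proposition 3.2, and we condition on such a pair. Let $z$ and $y$ be independent score vectors for the $v_i$ and the $w_i$, and put $\Gamma=|z^{\mathrm T}Hy/n|^2$.

The matrix $\mathbf A=H\mathbf K_VH$ is positive semidefinite and $\mathbf A\mathbf 1=0$. Thus $\mathbf A=\sum_j\alpha_j\alpha_j^{\mathrm T}$ for real vectors $\alpha_j$ whose entries sum to zero. Put

$$S=n^{-2}y^*\mathbf Ay=n^{-2}\sum_j|\alpha_j^{\mathrm T}y|^2.$$

Proposition 3.2, applied to $z$ with $c=Hy$, gives

$$|\mathrm E[\Gamma\mid y]-S|\leqslant S/n,\qquad\mathrm E[\Gamma^2\mid y]\leqslant200S^2.$$

We have $\sum_j\alpha_j^{\mathrm T}\mathbf K_W\alpha_j=\operatorname{tr}(\mathbf A\mathbf K_W)=n^2Q$. Proposition 3.2, applied to $y$ with $c=\alpha_j$, and Minkowski's inequality then give

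$$|\mathrm ES-Q|\leqslant Q/n,\qquad\mathrm ES^2\leqslant200Q^2.$$

Hence $|\mathrm E\Gamma-Q|\leqslant3Q/n\leqslant\epsilon Q/2$ and $\mathrm E\Gamma^2\leqslant200^2Q^2$.

Average $\lceil C\epsilon^{-2}\rceil$ copies of $\Gamma$, keeping the two directions and redrawing everything else. By Chebyshev's inequality, the average is within $\epsilon Q$ of $Q$ with conditional probability at least $7/8$. This includes the case $Q=0$, in which $\Gamma=0$ almost surely. The unconditional probability is at least $7/8-2/n\geqslant3/4$. By Hoeffding's inequality, the median of $O(\ln(1/\gamma))$ independent repetitions fails with probability at most $\gamma$. The cost follows from Proposition 3.2.

For $R_n$, apply this to $(V,W)$, $(V,V)$ and $(W,W)$, always with two independent score vectors, using accuracy $\epsilon/3$ and failure probability $\gamma/3$. The ratio is then correct up to a factor between $(1-\epsilon/3)/(1+\epsilon/3)\geqslant1-\epsilon$ and $(1+\epsilon/3)/(1-\epsilon/3)\leqslant1+\epsilon$. $\square$

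*Proof of Theorem 4.1.* Take a union bound over the $2p+1$ estimates, which need not be independent, and bound the ratios as above. Each of $Y,X_1,\ldots,X_p$ needs $O(\epsilon^{-2}\ln(p/\gamma))$ score vectors, and each sample covariance takes $O(n)$ further operations. When exact computation is used instead, it takes $O(n^2D)$ operations, which is again within the bound. $\square$

*Proof of Theorem 4.2.* By definition, $Scov(V,W)$ is the norm of $\phi_{V,W}-\phi_V\phi_W$ in the $L_2$ space of a probability measure, where $\phi$ denotes a characteristic function. The quantity $Q_n(V,W)^{1/2}$ is the same norm with empirical characteristic functions. Each of these is an average of independent elements of norm one. By Hoeffding's inequality in Hilbert space [24, Theorem 3.5], each is farther than $x/3$ from its mean with probability at most $2\exp(-nx^2/72)$. As characteristic functions are bounded by one,

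$$\Pr(|Q_n(V,W)^{1/2}-Scov(V,W)|>x)\leqslant6\exp(-nx^2/72).$$

Put $\tau=cn^{-\kappa}$. The map $(u_1,u_2,u_3)\mapsto u_1/\sqrt{u_2u_3}$ is Lipschitz on $[0,1]\times[v_0/2,1]^2$. Apply the last display to $(X_k,Y)$, $(X_k,X_k)$ and $(Y,Y)$, with $x$ a small multiple of $\sqrt\tau$ that depends on $v_0$. By (C2), with probability at least $1-18p\exp\{-Cn^{1-\kappa}\}$,

$$\max_k|\hat\omega_k^{1/2}-\omega_k^{1/2}|\leqslant\sqrt\tau/5.$$

Intersect this event with that of Theorem 4.1. If $k\in\mathcal A$, then (C1) gives $\tilde\omega_k\geqslant0.9(\sqrt2-0.2)^2\tau>\tau$. If $\omega_k<\tau/2$, then $\tilde\omega_k\leqslant1.1(2^{-1/2}+0.2)^2\tau<\tau$. Thus

$$\mathcal A\subseteq\tilde{\mathcal A}\subseteq\{k:\omega_k\geqslant\tau/2\},$$

and the last set has at most $2\tau^{-1}\sum_k\omega_k$ elements. $\square$
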